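\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{An Elementary Proof of a Sufficient Condition for
$k$-Contraction in a Generalized Lurie System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ofir, Slotine, and Margaliot showed that a $C^1$ system with $C^1$ static
output feedback is $k$-contracting if two sums of eigenvalues, computed in a
state-dependent metric, have uniform upper bounds whose total is negative.
Their proof rests on the theory of compound matrices and on matrix measures.
We give a short, self-contained proof that uses neither, with the same
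hypotheses and the same rate. Both conclusions of their theorem, an eigenvalue
bound and the decay of volumes, come from one scalar inequality for $k$
orthonormal vectors. As an application, we relax their gain condition for
$k$-contraction of networked systems.
\end{abstract}

\section{Introduction}

A contracting system shrinks infinitesimal lengths at an exponential
rate~\cite{LS}. A $k$-contracting system does the same to infinitesimal
$k$-dimensional volumes~\cite{Muldowney,WKM}. For $k>1$ this leaves room for
several equilibria, which makes the notion useful for multi-stable feedback
systems.

Ofir, Ovseevich, and Margaliot~\cite{OOM} found a sufficient condition for
$k$-contraction of a Lurie system, i.e., a linear plant with static nonlinear
feedback. Ofir, Slotine, and Margaliot~\cite[Thm.~1]{OSM} extended it to
state-dependent metrics and to nonlinear plants. They call the resulting
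closed loop a \emph{generalized Lurie system}~(GLS). These two papers contain
the only earlier proofs that we know of. Both pass to compound matrices of
order $\binom nk$, and rely on their algebra, their spectra, the differential
equation for minors, and estimates by matrix measures.

Other work studies volume contraction without compounds. The trace formula
for volumes is a basic tool in the dimension theory of
attractors~\cite{CF,Temam}, and Smith~\cite{Smith} applied dimension estimates
to Lurie systems. Manchester and Slotine~\cite{MS} studied interconnections
through sums of leading eigenvalues, and pointed out the relevance of Fan's
maximum principle~\cite{Fan}. Ref.~\cite{CZASA} defines $k$-contraction by Gram
determinants and gives conditions in the form of Lyapunov inequalities.
Ref.~\cite{MP} characterizes contraction of Hausdorff measures on compact
positively invariant sets.

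Here, we prove the full statement of~\cite[Thm.~1]{OSM} from the spectral
theorem for symmetric matrices and the expansion
$\det(I+\varepsilon N)=1+\varepsilon\tr N+o(\varepsilon)$. Compounds follow
each of the $\binom nk$ maximal minors of an $n\times k$ matrix, but the theorem
concerns only the sum of their squares. We therefore work with this one
number. The hypotheses give a single trace inequality, valid for any $k$
orthonormal vectors. Inserting eigenvectors gives the first conclusion of the
theorem. Inserting a basis of the moving tangent plane gives the second.

The ingredients are not new. Lemma~\ref{lem:fan} is due to Fan,
Lemma~\ref{lem:vol} is the trace formula just mentioned, and the completion of
a square is that of~\cite[Lemma~2]{OOM} and~\cite{OSM}. Our contribution is to
show that these three steps, each proved below in a few lines, are all that
the theorem needs.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix
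norm. An integer $k\in\{1,\dots,n\}$ is fixed throughout. If
$S\in\R^{n\times n}$ is symmetric with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$, then
$\Lambda_k(S):=\lambda_1+\dots+\lambda_k$. The notation $S\preceq S'$ means that
$S'-S$ is positive semi-definite.

\section{Preliminaries}

\subsection{Orthonormal frames}

A \emph{frame} is a matrix $Q\in\R^{n\times k}$ with $Q^\T Q=I_k$. Sums of
eigenvalues and growth rates of volumes are both traces over frames.

\begin{Lemma}[Fan]\label{lem:fan}
If $S\in\R^{n\times n}$ is symmetric, then $\tr(Q^\T SQ)\le\Lambda_k(S)$ for
every frame $Q$, with equality for a frame of $k$ leading eigenvectors.
\end{Lemma}

\begin{IEEEproof}
Let $e^1,\dots,e^n$ be orthonormal with $Se^i=\lambda_ie^i$, and put
$w_i:=|Q^\T e^i|^2$. Then $0\le w_i\le1$ and $\sum_iw_i=\tr(Q^\T Q)=k$, so
\begin{align*}
\tr(Q^\T SQ)&=k\lambda_k+\sum_{i=1}^n(\lambda_i-\lambda_k)w_i\\
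&\le k\lambda_k+\sum_{i=1}^k(\lambda_i-\lambda_k)=\Lambda_k(S).
\end{align*}
Equality holds for $Q=[e^1\ \cdots\ e^k]$.
\end{IEEEproof}

\begin{Lemma}[Trace formula]\label{lem:vol}
Let $Z(t)\in\R^{n\times k}$ satisfy $\dot Z=M(t)Z$, and put $V:=\det(Z^\T Z)$.
At each time $t$ there is a frame $Q$ such that
\[
\dot V=\tr\big(Q^\T(M+M^\T)Q\big)\,V .
\]
\end{Lemma}

\begin{IEEEproof}
Fix $t$ and take a frame $Q$ whose range contains the columns of $Z(t)$. Then
$Z(t)=QR$ with $R\in\R^{k\times k}$, possibly singular, and $V(t)=(\det R)^2$.
Put $N:=Q^\T(M+M^\T)Q$. Since
$Z(t+\varepsilon)=(I_n+\varepsilon M)QR+o(\varepsilon)$,
\begin{align*}
V(t+\varepsilon)&=\det\big(R^\T(I_k+\varepsilon N)R\big)+o(\varepsilon)\\
&=V(t)\,(1+\varepsilon\tr N)+o(\varepsilon),
\end{align*}
which is the claim.
\end{IEEEproof}

\subsection{$k$-contraction in a state-dependent metric}

Let $\Theta:\R^n\to\R^{n\times n}$ be $C^1$, and suppose that
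\begin{equation}\label{eq:metric}
\sigma_1I_n\preceq\Theta^\T(x)\Theta(x)\preceq\sigma_2I_n
\quad\text{for all }x,
\end{equation}
with constants $\sigma_2\ge\sigma_1>0$. Consider a $C^1$ vector field with
Jacobian $J$, a solution $x(t)$, and a solution $W(t)\in\R^{n\times k}$ of the
variational equation $\dot W=J(x(t))W$. In the metric $\Theta^\T\Theta$, the
columns of $W$ span a parallelotope of volume
\[
\vol_\Theta(t):=\sqrt{\det(Z^\T Z)},\qquad Z(t):=\Theta(x(t))W(t).
\]
The system is \emph{$k$-contracting w.r.t.\ $\Theta$ with rate $\rho>0$} if
\begin{equation}\label{eq:def}
\vol_\Theta(t)\le e^{-\rho t}\vol_\Theta(0)
\end{equation}
for all such $x(\cdot)$, $W(\cdot)$ and all $t\ge0$ at which $x(t)$ exists.

This is the property established in~\cite[Eq.~(6)]{OSM}. There, $W$ is the
derivative of the flow along a simplex of initial conditions, so it solves
the variational equation. The volume is written there as the Euclidean norm of
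the vector of $k\times k$ minors of $Z$. By the Cauchy--Binet formula, the
squares of these minors add up to $\det(Z^\T Z)$. We need this fact only to
match the two notations.

\section{Generalized Lurie systems}

A GLS has the form
\begin{equation}\label{eq:gls}
\dot x=f(x,u),\qquad y=g(x),\qquad u=-\Phi(y),
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and the maps $f,g,\Phi$ are~$C^1$.
Let $J_{cl}$ be the Jacobian of $f_{cl}(x):=f(x,-\Phi(g(x)))$. Write
$\dot\Theta_{ol}$ and $\dot\Theta_{cl}$ for the derivatives of $\Theta$ at $x$
in the directions $f(x,u)$ and $f_{cl}(x)$, respectively. The open-loop and
closed-loop Riemannian Jacobians~\cite{LS,OSM} are
\begin{align*}
A(x,u)&:=\Big(\dot\Theta_{ol}+\Theta\frac{\partial f}{\partial x}\Big)
\Theta^{-1},\\
\tilde J_{cl}(x)&:=\big(\dot\Theta_{cl}+\Theta J_{cl}\big)\Theta^{-1}.
\end{align*}
The matrix $A$ is called $\tilde J_{ol}$ in~\cite{OSM}. Put also
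\[
B:=\Theta\frac{\partial f}{\partial u},\qquad
C:=\frac{\partial g}{\partial x}\Theta^{-1},\qquad
F:=\frac{\partial\Phi}{\partial y}(g(x)).
\]
At $u=-\Phi(g(x))$ we have $\dot\Theta_{ol}=\dot\Theta_{cl}$, and the chain rule
gives
\begin{equation}\label{eq:chain}
\tilde J_{cl}=A-BFC .
\end{equation}

\section{Main result}

The following is~\cite[Thm.~1]{OSM} in the notation above.

\begin{Theorem}\label{thm:main}
Consider the $C^1$ system~\eqref{eq:gls} and a $C^1$ map $\Theta$
satisfying~\eqref{eq:metric}. Let
\begin{align*}
H&:=A+A^\T+BB^\T+C^\T C,\\
G_1&:=B(FF^\T-I_m)B^\T,\\
G_2&:=C^\T(F^\T F-I_p)C.
\end{align*}
Suppose that for some $\eta_1,\eta_2\in\R$ and some $j\in\{1,2\}$,
\begin{equation}\label{eq:hyp}
\Lambda_k(H)\le-\eta_1,\quad\Lambda_k(G_j)\le-\eta_2
\quad\text{for all }x,u.
\end{equation}
Put $\eta:=\eta_1+\eta_2$. Then
\begin{equation}\label{eq:concl}
\Lambda_k\big(\tilde J_{cl}+\tilde J_{cl}^\T\big)\le-\eta
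\quad\text{for all }x.
\end{equation}
If $\eta>0$, then~\eqref{eq:gls} is $k$-contracting w.r.t.\ $\Theta$ with
rate~$\eta/2$.
\end{Theorem}

\begin{IEEEproof}
Fix $x$, take $u=-\Phi(g(x))$, and put $S:=\tilde J_{cl}+\tilde J_{cl}^\T$. Write
$BFC=XY$, where $(X,Y):=(BF,C)$ if $j=1$ and $(X,Y):=(B,FC)$ if $j=2$. In both
cases, by~\eqref{eq:chain},
\begin{align*}
H+G_j&=A+A^\T+XX^\T+Y^\T Y\\
&=S+(X+Y^\T)(X+Y^\T)^\T\succeq S.
\end{align*}
So, by Lemma~\ref{lem:fan} and~\eqref{eq:hyp}, every frame $Q$ satisfies
\begin{equation}\label{eq:key}
\tr(Q^\T SQ)\le\tr(Q^\T HQ)+\tr(Q^\T G_jQ)\le-\eta .
\end{equation}
A frame of leading eigenvectors of $S$ gives~\eqref{eq:concl}.

Along a solution, $Z=\Theta W$ obeys
$\dot Z=(\dot\Theta_{cl}+\Theta J_{cl})W=\tilde J_{cl}Z$. Inserting the frame of
Lemma~\ref{lem:vol} in~\eqref{eq:key} gives $\dot V\le-\eta V$ for
$V=\vol_\Theta^2\ge0$. Thus $e^{\eta t}V(t)$ is non-increasing,
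and~\eqref{eq:def} holds with $\rho=\eta/2$.
\end{IEEEproof}

The proof uses nothing from the remainder of this note.

\begin{Remark}
The proof in~\cite{OSM} completes the same square, and also draws on the
following background: (a)~the construction of the additive compound, its
additivity, and its behavior under transposition; (b)~the description of its
spectrum; (c)~the compound differential equation for the minors of $Z$; and
(d)~the formula for the $L_2$ matrix measure and the growth estimate that it
provides. Lemma~\ref{lem:fan} replaces (a) and~(b), and Lemma~\ref{lem:vol}
replaces (c) and~(d). The frame is chosen separately at each instant. Hence no
frame or eigenvalue is differentiated, and $W$ need not have full rank.
\end{Remark}

\begin{Remark}
Some form of Lemma~\ref{lem:fan} is unavoidable, because Thm.~\ref{thm:main}
contains Fan's inequality
$\Lambda_k(S_1+S_2)\le\Lambda_k(S_1)+\Lambda_k(S_2)$ for all symmetric
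$S_1,S_2$. To see this, pick $c>0$ with $c^2I_n+S_2\succeq0$. Take
$\Theta=I_n$ and the linear system with $C=cI_n$, $F=(I_n+c^{-2}S_2)^{1/2}$,
$B=-cF$, and $A=(S_1-S_2)/2-c^2I_n$. Then $H=S_1$, $G_2=S_2$, and $S=S_1+S_2$.
\end{Remark}

\begin{Remark}
By~\eqref{eq:metric}, $\sigma_1W^\T W\preceq Z^\T Z\preceq\sigma_2W^\T W$. Taking
determinants in these $k\times k$ inequalities turns~\eqref{eq:def} into the
Euclidean estimate
\[
\vol_{I_n}(t)\le(\sigma_2/\sigma_1)^{k/2}e^{-\rho t}\vol_{I_n}(0).
\]
In Eq.~(7) of the arXiv version of~\cite{OSM} the exponent $k/2$ appears as
$1/2$. This has no bearing on the theorem.
\end{Remark}

\section{An application}

Ref.~\cite{OSM} applies Thm.~\ref{thm:main} to the networked system
\begin{equation}\label{eq:net}
\dot x=-d(x)+W_1\varphi(W_2x)+v,
\end{equation}
where $d(x)=[d_1(x_1)\ \cdots\ d_n(x_n)]^\T$ and $\varphi:\R^q\to\R^m$ are
$C^1$, and $W_1\in\R^{n\times m}$, $W_2\in\R^{q\times n}$, $v\in\R^n$ are
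constant. With frames we can treat this system directly, without writing it as
a GLS or tuning a metric.

Let $\Omega\subseteq\R^n$ be a non-empty forward invariant set, and let
$J_\varphi$ be the Jacobian of $\varphi$. Put
$D(x):=\diag(d_1'(x_1),\dots,d_n'(x_n))$ and
\[
\alpha_k:=-\frac1k\sup_{x\in\Omega}\Lambda_k(-D(x)),\quad
L:=\sup_{x\in\Omega}\|J_\varphi(W_2x)\|.
\]
Denote singular values by $s_1\ge s_2\ge\cdots$, padded with zeros.

\begin{Theorem}\label{thm:net}
If $L<\infty$ and
\begin{equation}\label{eq:gain}
\rho:=k\alpha_k-L\sum_{i=1}^ks_i(W_1)s_i(W_2)>0,
\end{equation}
then~\eqref{eq:net} is $k$-contracting on $\Omega$ w.r.t.\ $\Theta=I_n$ with
rate~$\rho$.
\end{Theorem}

\begin{Remark}
The condition in~\cite[Thm.~2]{OSM} is $\alpha_k>0$ and
$L^2\sum_{i=1}^ks_i^2(W_1)s_i^2(W_2)<k\alpha_k^2$. It implies~\eqref{eq:gain} by
the Cauchy--Schwarz inequality. The converse fails for $k\ge2$. For instance,
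if $W_2$ has rank one, the admissible bound on $Ls_1(W_1)s_1(W_2)$ rises from
$\sqrt k\,\alpha_k$ to $k\alpha_k$.
\end{Remark}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:net}]
We use a standard device from proofs of von Neumann's trace inequality.
Summation by parts in the singular value decomposition gives
$W_1=\sum_a\beta_aU_a$, where $\beta_a:=s_a(W_1)-s_{a+1}(W_1)\ge0$ and $U_a$ has
rank $a$ and norm one. In the same way, $W_2=\sum_b\gamma_bU_b'$.

Let $Q$ be a frame and $x\in\Omega$. The matrix $Q^\T U_aJ_\varphi U_b'Q$ has at
most $\min\{a,b,k\}$ non-zero eigenvalues, each of modulus at most $L$. Hence
\begin{align*}
\tr(Q^\T W_1J_\varphi W_2Q)
&\le L\sum_{a,b}\beta_a\gamma_b\min\{a,b,k\}\\
&=L\sum_{i=1}^k\Big(\sum_{a\ge i}\beta_a\Big)\Big(\sum_{b\ge i}\gamma_b\Big)\\
&=L\sum_{i=1}^ks_i(W_1)s_i(W_2).
\end{align*}
Lemma~\ref{lem:fan} gives $\tr(Q^\T(-D)Q)\le-k\alpha_k$. Therefore the Jacobian
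$J=-D+W_1J_\varphi W_2$ of~\eqref{eq:net} satisfies
$\tr(Q^\T(J+J^\T)Q)\le-2\rho$. By Lemma~\ref{lem:vol}, $\dot V\le-2\rho V$ along
every solution in $\Omega$, and~\eqref{eq:def} follows.
\end{IEEEproof}

\section{Conclusion}

The sufficient condition of~\cite{OSM} for $k$-contraction of a GLS reduces to
inequality~\eqref{eq:key}, evaluated at two frames. The argument depends on
measuring volumes by an inner product on $\R^n$, as the theorem does. It does
not address $k$-contraction with respect to other norms on the vector of
minors, such as the $L_1$ or $L_\infty$ norm, for which compounds remain the
natural tool.

\end{document}
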